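\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}\def\Z{\mathbb Z}\def\T{\mathbb T}\def\W{\mathbb W}
\def\E{\mathbb E}\def\P{\mathbb P}\def\F{\mathcal F}\def\m{\mathfrak m}
\def\e{\mathsf e}\def\d{\,{\rm d}}\def\<{\langle}\def\>{\rangle}
\def\vv{\varepsilon}
\DeclareMathOperator{\dv}{div}\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\osc}{osc}

\title{\bf Sharp Wasserstein Rates, Uniform in $1\le p\le\infty$, for Empirical Measures of Subordinated Fractional Brownian Motions on the Flat Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
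\allowdisplaybreaks
\maketitle

\begin{abstract}
Consider a fractional Brownian motion on $\T^d$ with Hurst index $H$, subordinated by a Bernstein function of order $\lambda^\alpha$, $0<\alpha\le1$, at infinity. We determine the expected distance $\W_p$ between its empirical measure and the uniform distribution, up to constants independent of $p\in[1,\infty]$. In the critical dimension $d=2+\alpha/H$ the rate does not depend on $p$ if $d\ge4$. If $d=3$, it carries an extra factor of order $\sqrt{\log(1+p)}$, which saturates at $\sqrt{\log\log t}$. For fixed finite $p$ we find the rate for every Bernstein function.
\end{abstract}

\section{Introduction and main results}

Equip $\T^d=\R^d/\Z^d$ with the quotient $\rho$ of the Euclidean distance and with the uniform distribution $\m$. For probability measures $\mu,\nu$ on $\T^d$ and $p\in[1,\infty]$, put
$$\W_p(\mu,\nu)=\inf_\pi\|\rho\|_{L^p(\pi)},$$
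where $\pi$ ranges over the couplings of $\mu$ and $\nu$. This quantity increases with $p$ and tends to $\W_\infty(\mu,\nu)$ as $p\to\infty$.

Let $X^H$ be a standard $\R^d$-valued fractional Brownian motion (fBM) with Hurst index $H\in(0,1)$. Let $\mathbf B$ be the set of nonzero Bernstein functions vanishing at $0$. For $B\in\mathbf B$, let $S$ be a subordinator independent of $X^H$ with $\E e^{-\lambda S_t}=e^{-tB(\lambda)}$. The subordinated fractional Brownian motion (sfBM) and its empirical measures on $\T^d$ are
$$X_t=X^H_{S_t},\qquad \mu_t=\frac1t\int_0^t\delta_{X_s\bmod\Z^d}\d s,\quad t>0.$$
As in Li and Wu \cite{LW}, for $\alpha\in[0,1]$ we set
$$\mathbf B^\alpha=\Big\{B\in\mathbf B:\liminf_{\lambda\to\infty}\lambda^{-\alpha}B(\lambda)>0\Big\},\qquad
\mathbf B_\alpha=\Big\{B\in\mathbf B:\limsup_{\lambda\to\infty}\lambda^{-\alpha}B(\lambda)<\infty\Big\}.$$

Positive constants $c,C$, the constants implied by $\lesssim,\gtrsim,\asymp$, and the threshold in ``large $t$'' may depend on $d,H,\alpha,B$. \emph{They do not depend on $p$}, unless a subscript says so. Put $p_t=\min\{p,\log t\}$ and
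$$\mathcal R_p(t)=\begin{cases}
t^{-1/2},& d<2+\alpha/H,\\[1mm]
\big(t^{-1}\log t\,\log(1+p_t)\big)^{1/2},& d=2+\alpha/H=3,\\[1mm]
\big(t^{-1}\log t\big)^{1/2},& d=2+\alpha/H\ge4,\\[1mm]
(p_t/t)^{1/(d-\alpha/H)},& d>2+\alpha/H.
\end{cases}$$

\begin{thm}[Upper bound estimates]\label{TU}
Let $H\in(0,1)$, $\alpha\in[0,1]$, $(d,\alpha)\ne(2,0)$ and $B\in\mathbf B^\alpha$. Then, for large $t$ and all $p\in[1,\infty]$,
$$\E[\W_p(\mu_t,\m)]\lesssim\mathcal R_p(t).$$
\end{thm}

\begin{thm}[Lower bound estimates]\label{TL}
Let $H\in(0,1)$, $\alpha\in[0,1]$, $(d,\alpha)\ne(2,0)$ and $B\in\mathbf B_\alpha$. Then, for large $t$ and all $p\in[1,\infty]$,
$$\E[\W_p(\mu_t,\m)]\gtrsim\mathcal R_p(t).$$
\end{thm}

\begin{rem}
(1) The upper bound in \cite[Theorem 1.1]{LW} concerns a fixed finite $p$, and its constant depends on $p$. For $H\ne1/2$ it assumes that the L\'evy measure of $B$ dominates $cy^{-1-\alpha}\d y$, which excludes for instance $B(\lambda)=(1+\lambda)^\alpha-1$. For $H\neq1/2$ the lower bound in \cite[Theorem 1.3]{LW} matches it only when $d>2+\alpha/H$.

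(2) The second line of $\mathcal R_p$ cannot occur without subordination, since $1/H>1$, and it cannot be seen at a fixed finite $p$. It says in particular that for $B\in\mathbf B^H\cap\mathbf B_H$ and $d=3$,
$$\E[\W_\infty(\mu_t,\m)]\asymp\sqrt{\frac{\log t\,\log\log t}{t}}.$$
As far as we know, this is new even for the Cauchy process on $\T^3$, where $H=\alpha=1/2$.

(3) The excluded pair $(d,\alpha)=(2,0)$ is the analogue of matching independent points in the plane. There Proposition \ref{crit} gives $\E[\W_\infty(\mu_t,\m)]\lesssim t^{-1/2}(\log t)^{3/4}$, and the next theorem covers each finite $p$. We do not determine the dependence on $p$ in that case.
\end{rem}

When $p$ is fixed and finite, no growth condition on $B$ is needed.

\begin{thm}\label{TB}
Let $H\in(0,1)$, $B\in\mathbf B$ and $d\ge1$. Let $R_t>1$ be the solution of
$$R_t^2\,\Theta(R_t)=t,\qquad\text{where}\quad\Theta(R)=\int_1^R\frac{s^{d-3}}{B(s^{1/H})}\d s.$$
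Then $\E[\W_p(\mu_t,\m)]\asymp_p 1/R_t$ for every $p\in[1,\infty)$ and large $t$.
\end{thm}

For the gamma subordinator, $B(\lambda)=\log(1+\lambda)$, the rate is thus $(t^{-1}\log\log t)^{1/2}$ if $d=2$ and $(t\log t)^{-1/d}$ if $d\ge3$.

Besides \cite{LW}, the closest works are the following. Huesmann, Mattesini and Trevisan \cite{HMT} found the rates for the fBM and fixed finite $p$, by combining local nondeterminism with the PDE method of \cite{AST}. They point out that this method does not seem to reach $p=\infty$. Subordinated diffusions were treated by Wang and Wu \cite{WW} and by Schilling and Wu \cite{SW}. The latter use a Bernstein inequality for Markov processes to obtain the rates for stable subordinators and fixed finite $p$. They also compute the limit of $(t/\log t)\E[\W_2^2]$ for $d=3$, $\alpha=1/2$. For independent points, the order of $\W_\infty$ is due to Leighton and Shor \cite{LS} and to Shor and Yukich \cite{SY}. Exact planar asymptotics were recently obtained in \cite{AGGT} for finite $p$ and in \cite{COPW} for $p=\infty$.

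The main difficulty lies in the critical dimension. The PDE method moves mass along the gradient of a solution to Poisson's equation. This field is logarithmically correlated, and estimating it in $L^p$ loses a factor $\sqrt{p_t}$. We solve the divergence equation scale by scale instead, keeping each new increment almost orthogonal to the field already built. Nonlinear constructions of bounded solutions go back to Bourgain and Brezis \cite{BB}. Divergence-free corrections steered by the coarser scales are used, for planar white noise and fixed $p$, by Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT}. Sections \ref{S33} and \ref{S42} are close to their work in spirit.

Section 2 contains a transport inequality and a Bernstein inequality for the sfBM. Theorems \ref{TU}, \ref{TL} and \ref{TB} are proved in Sections 3, 4 and 5. A normal approximation is deferred to the appendix.

\section{Preparations}

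Functions on $\T^d$ are viewed as periodic functions on $\R^d$. We write $\e_\xi(x)=e^{2\pi{\rm i}\<\xi,x\>}$, $\mu(g)=\int g\d\mu$, $\hat g(\xi)=\m(g\e_{-\xi})$ and $p'=p/(p-1)$. The norm of $L^p(\m)$ is $\|\cdot\|_p$. For a function or measure $f$ of total mass zero and $p\in(1,\infty]$, let
$$\|f\|_{-1,p}=\sup\Big\{\int_{\T^d}fu:\ u\in C^\infty(\T^d),\ \|\nabla u\|_{p'}\le1\Big\}.$$
Lipschitz test functions give the same supremum. If $-\dv V=f$, then $\|f\|_{-1,p}\le\|V\|_p$.

\subsection{A transport inequality}

With the constant $p$ in place of $2^{d+1}$, the following lemma is due to Ledoux \cite{Led}, whose use of the Hopf--Lax formula we follow. For $p=\infty$ see also \cite{ST}.

\begin{lem}\label{tr}
For every probability measure $\mu$ and $p\in(1,\infty]$, $\W_p(\mu,\m)\le2^{d+1}\|\mu-\m\|_{-1,p}$.
\end{lem}

\begin{proof}
The case $p=\infty$ follows by letting $p\to\infty$, so let $p<\infty$. By Kantorovich duality, $\W_p^p/p$ is the supremum of $\mu(\varphi^c)-\m(\varphi)$ over $\varphi\in C(\T^d)$, where $\varphi^c(x)=\inf_{y\in\R^d}\{\varphi(y)+|x-y|^p/p\}$. Fix $\varphi$ and $\vv>0$, and set
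$$\psi_s(x)=\min_{y\in n^{-1}\Z^d}\Big\{\varphi(y)+\frac{|x-y|^p}{ps^{p-1}}\Big\},\qquad E(s)=\|\nabla\psi_s\|_{p'}^{p'},\qquad s\in[1/2,1].$$
Then $\varphi^c\le\psi_1$, and $\psi_{1/2}\le\varphi+\vv$ if $n$ is large. Let $C_y(s)$ be the set of $x$ at which $y$ is the only minimizer. These sets cover almost all of $\R^d$, because $\psi_s$ is Lipschitz and its gradient determines the minimizer. On $C_y(s)$ we have $|\nabla\psi_s|^{p'}=|x-y|^p/s^p=-p'\partial_s\psi_s$.

Let $x\in C_y(1)$, $s<1$ and $x_s=y+s(x-y)$. By convexity,
$$|x-y'|^p\le s^{1-p}|x_s-y'|^p+(1-s)^{1-p}|x-x_s|^p,$$
with equality for $y'=y$. Hence $x_s\in C_y(s)$, and a change of variables in each cell gives $E(s)\ge s^dE(1)$. Therefore $\m(\psi_{1/2}-\psi_1)\ge2^{-d-1}E(1)/p'$, and by Young's inequality
$$\mu(\varphi^c)-\m(\varphi)-\vv\le\|\mu-\m\|_{-1,p}E(1)^{1/p'}-\frac{E(1)}{2^{d+1}p'}\le\frac1p\big(2^{d+1}\|\mu-\m\|_{-1,p}\big)^p.\qedhere$$
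\end{proof}

Fix a smooth probability density $\phi$ supported in the open unit ball. For $r\in(0,1)$ let $f_r=\mu_t*r^{-d}\phi(\cdot/r)-1$. This convolution multiplies the $\xi$-th Fourier coefficient by $O((1+r|\xi|)^{-d-2})$ and moves mass by at most $r$. Thus
\begin{equation}\label{smooth}
\W_p(\mu_t,\m)\le r+2^{d+1}\|f_r\|_{-1,p},\qquad p\in(1,\infty].
\end{equation}

\subsection{A Bernstein inequality for the sfBM}

In this subsection $B\in\mathbf B$ is arbitrary. Put $\tau(s)=1/B(\max\{s,1\}^{1/H})$ and $\tau(\xi)=\tau(|\xi|)$. Since $B$ is increasing and concave, $\tau(2s)\le\tau(s)\le2^{1/H}\tau(2s)$.

\begin{lem}\label{pot}
Fix $c>0$. Then $\int_0^\infty s\,\E e^{-cS_s^{2H}}\d s<\infty$, and uniformly in $\xi\in\Z^d\setminus\{0\}$,
$$\int_0^1\E e^{-c|\xi|^2S_s^{2H}}\d s\asymp\int_0^\infty\E e^{-c|\xi|^2S_s^{2H}}\d s\asymp\tau(\xi).$$
\end{lem}

\begin{proof}
For $y>0$ and $k\ge1$, Markov's inequality and concavity give
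\begin{equation}\label{sub}
\P(S_s\le ky)\le e^{1-sB(1/(ky))}\le e^{1-sB(1/y)/k}.
\end{equation}
Take $y=|\xi|^{-1/H}$. The integrand is at most $\sum_{k\ge1}e^{-c(k-1)^{2H}}e^{1-s/(k\tau(\xi))}$, which yields the upper bounds and the first assertion. Moreover $\P(S_s>y)\le2\E(1-e^{-S_s/y})\le2s/\tau(\xi)$. So the integrand is at least $e^{-c}/2$ for $s\le\tau(\xi)/4$. As $\tau$ is bounded, the lower bounds follow.
\end{proof}

We use the Mandelbrot--Van Ness representation \cite{MVN}
$$X^H_y=c_H\int_\R\big[(y-v)_+^{H-1/2}-(-v)_+^{H-1/2}\big]\d W_v,$$
where $W$ is a two-sided Brownian motion independent of $S$. Let $\F_u$ be the completed $\sigma$-field generated by $(S_v)_{v\le u}$ and by $W$ stopped at $S_u$. For fixed $u\ge0$, write $S'_s=S_{u+s}-S_u$ and
\begin{equation}\label{dec}
X^H_{S_u+y}=X^-(y)+X^+(y),\qquad X^+(y)=c_H\int_0^y(y-v)^{H-1/2}\d W_{S_u+v}.
\end{equation}
Here $\F_u$, $S'$ and $X^+$ are independent, and $X^-$ is $\F_u$-measurable. The process $X^-$ is smooth on $(0,\infty)$, and
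\begin{equation}\label{past}
\E\big[|\partial_yX^-(y)|^2\,\big|\,S\big]\lesssim\int_0^\infty(y+v)^{2H-3}\d v\lesssim y^{2H-2}.
\end{equation}

Let $\zeta=\<\xi,X^+(y)\>+\<\eta,X^+(y+h)\>$ with $y,h\ge0$. The noise on $[y,y+h]$ alone gives $\|\zeta\|_{L^2(\P)}\ge c|\eta|h^H$. The triangle inequality gives $\|\zeta\|_{L^2(\P)}\ge c|\xi+\eta|y^H-|\eta|h^H$. Hence ${\rm Var}\,\zeta\gtrsim|\xi+\eta|^2y^{2H}+|\eta|^2h^{2H}$. Now condition on $\F_u$ and $S'$, and then use the independent increments of $S'$ and Lemma \ref{pot}. For nonzero $\xi,\eta\in\Z^d$ and $T>0$ we get
\begin{gather}
\Big|\int_0^T\E[\e_\eta(X_{u+s})|\F_u]\d s\Big|\lesssim\tau(\eta),\label{one}\\
|I_{\xi,\eta}|\lesssim\tau(\eta)\big(\tau(\xi+\eta)+T1_{\{\xi+\eta=0\}}\big),\quad
I_{\xi,\eta}:=\iint_{0<s<s'<T}\E[\e_\xi(X_{u+s})\e_\eta(X_{u+s'})|\F_u]\d s\d s'.\label{two}
\end{gather}

For a smooth complex function $g$ with $\m(g)=0$, define the norms
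$$\sigma(g)=\Big(\sum_{\xi\in\Z^d}|\hat g(\xi)|^2\tau(\xi)\Big)^{1/2},\qquad b(g)=\sup_{\eta\in\Z^d}\sum_{\xi\in\Z^d}|\hat g(\xi)|\tau(\xi+\eta).$$
If $|\hat g(\xi)|\le a(|\xi|)$ with $a$ nonincreasing, then $b(g)\le2\sum_\xi a(|\xi|)\tau(\xi)$. To see this, split the sum according to whether $|\xi+\eta|\ge|\xi|$. We use this bound without further mention. The next proof combines a martingale decomposition, as in \cite{CG}, with the John--Nirenberg argument for processes (see e.g.\ \cite{Le}).

\begin{prp}\label{bern}
Uniformly in $g$, $u\ge0$, $t>0$ and $q\ge1$,
$$\Big\|\frac1t\int_u^{u+t}g(X_s)\d s\Big\|_{L^q(\P)}\lesssim\sigma(g)\sqrt{\frac qt}+b(g)\frac qt.$$
\end{prp}

\begin{proof}
We may take $g$ real and nonzero. Let $A_v=\int_0^vg(X_s)\d s$. Summing \eqref{one} and \eqref{two} against the Fourier coefficients of $g$, we get for all $v\le v'$
\begin{equation}\label{bmo}
|\E[A_{v'}-A_v|\F_v]|\lesssim b,\qquad\E[(A_{v'}-A_v)^2|\F_v]\lesssim\sigma^2(v'-v)+b^2.
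\end{equation}
Suppose that $v'-v\le b^2/\sigma^2$. With $\beta=Cb$, we then have $\E[|A_{v'}-A_\theta|\,|\F_\theta]\le\beta$ for every stopping time $\theta$ with finitely many values in $[v,v']$. Take a grid of $[v,v']$ so fine that $A$ moves by at most $\beta$ per step. Let $\theta_0=v$, and let $\theta_{k+1}$ be the first grid time after $\theta_k$ at which $|A-A_{\theta_k}|\ge4\beta$, or $v'$ if there is none. Since $\E[|A_{\theta_{k+1}}-A_{\theta_k}|\,|\F_{\theta_k}]\le2\beta$, each such exit has conditional probability at most $1/2$. Hence
\begin{equation}\label{jn}
\P(|A_{v'}-A_v|\ge5\beta k\,|\,\F_v)\le2^{-k},\qquad k\ge1.
\end{equation}
Divide $[u,u+t]$ into $n=\lceil t\sigma^2/b^2\rceil$ equal intervals $[t_{k-1},t_k]$, and put $D_k=\E[A_{u+t}|\F_{t_k}]-\E[A_{u+t}|\F_{t_{k-1}}]$. By \eqref{bmo}, $D_k=A_{t_k}-A_{t_{k-1}}+O(b)$ and $A_{u+t}-A_u=\sum_kD_k+O(b)$. The $D_k$ are martingale differences, so \eqref{jn} gives $\E[e^{\lambda D_k}|\F_{t_{k-1}}]\le e^{C\lambda^2b^2}$ for $|\lambda|\le c/b$. Chernoff's bound now yields $\|\sum_kD_k\|_{L^q(\P)}\lesssim b(\sqrt{nq}+q)\lesssim\sigma\sqrt{tq}+bq$.
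\end{proof}

We shall use three consequences. First, $|\mu_t(g)|$ exceeds $C(\sigma\sqrt{q/t}+bq/t)$ with probability at most $e^{-q}$. Second, the maximum of $e^{Cq}$ such variables has mean $\lesssim\sigma\sqrt{q/t}+bq/t$, if $\sigma$ and $b$ bound all their norms. Third, if a random field $F$ has Lipschitz constant at most $t^C$, then passing to a grid of $t^{C'}$ points gives
\begin{equation}\label{sup}
\E\|F\|_\infty\lesssim t^{-1}+\sup_x\|F(x)\|_{L^{\log t}(\P)}.
\end{equation}

\section{Upper bounds}

In this section $B\in\mathbf B^\alpha$ and $\gamma=\alpha/H$, so that $\tau(\xi)\lesssim(1+|\xi|)^{-\gamma}$. By monotonicity in $p$ we may assume $p\ge2$.

\subsection{Proof of Theorem \ref{TU}: the noncritical cases}

Let $V=\nabla(-\Delta)^{-1}f_r$ and $\kappa=d-\gamma$. By \eqref{smooth} it suffices to show $\E\|V\|_p\lesssim r$ for $r=\mathcal R_p(t)$.

Let $\kappa<2$, and fix $\delta\in(0,1)$ with $\kappa+2\delta<2$. Each component of $(-\Delta)^{\delta/2}V(x)$ equals $\mu_t(g)$ with $|\hat g(\xi)|\lesssim(1+|\xi|)^{\delta-1}(1+r|\xi|)^{-d-2}$. Thus $\sigma\lesssim1$ and $b\lesssim1/r=\sqrt t$. Fix $q>d/\delta$. The Sobolev embedding and Proposition \ref{bern} give $\E\|V\|_\infty\lesssim\E\|(-\Delta)^{\delta/2}V\|_q\lesssim t^{-1/2}$.

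Let $\kappa>2$. The components of $V(x)$ have $\sigma^2\lesssim r^{2-\kappa}$ and $b\lesssim r^{1-\kappa}$. Since $tr^\kappa=p_t$, Proposition \ref{bern} gives $\|V(x)\|_{L^{p_t}(\P)}\lesssim r$. We conclude by Fubini's theorem if $p\le\log t$, and by \eqref{sup} otherwise.\qed

\subsection{Proof of Theorem \ref{TU}: the critical case with $p=\infty$}

We first bound $\|f\|_{-1,\infty}$ by a square function of averages of $f$ over thin ellipsoids. This part is deterministic and its constants depend only on $d$.

For $w\in\R^d$ let $|y|_w=(|y|^2+\<w,y\>^2)^{1/2}$. Write $w\approx w'$ if $\frac12|\cdot|_w\le|\cdot|_{w'}\le2|\cdot|_w$. By the triangle inequality,
\begin{equation}\label{eq}
|w'-cw|\le1/3\ \text{ for some }c\in[2/3,3/2]\quad\Longrightarrow\quad w\approx w'.
\end{equation}
Fix an integer $J\ge2$ and put $\ell_j=4^{-j}$. A \emph{cell} of level $j$ is a triple $z=(x,j,w)$ with $x\in\R^d$, $1\le j\le J$ and $|w|\le2\sqrt J$. Set $L_z=\ell_j(I+ww^{\sf T})^{-1/2}$, so that $|y|_w=\ell_j|L_z^{-1}y|$. Two cells $z,z'$ are \emph{adjacent} if
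$$|j-j'|\le1,\qquad w\approx w',\qquad\min\{|L_z^{-1}(x-x')|,|L_{z'}^{-1}(x-x')|\}\le20.$$
Let $\dist$ be the resulting graph distance. A \emph{chain} is a sequence of cells $z_j=(x,j,w_j)$, $1\le j\le J$, with a common $x$, with $w_1=0$ and with $w_{j+1}\approx w_j$. For $f\in C(\T^d)$ define
\begin{gather*}
N(z)=\ell_j\sup_\psi\Big|\int_{\R^d}f(x+L_zy)\psi(y)\d y\Big|,\qquad N^*(z)=\sup_{z'}(2/3)^{\dist(z,z')}N(z'),\\
\Lambda(f)=\sup_{\rm chains}\Big(\sum_{j=1}^JN^*(z_j)^2\Big)^{1/2}.
\end{gather*}
Here $\psi$ ranges over smooth functions supported in $\{|y|\le200\}$ with $\|\psi\|_{C^{d+1}}\le1$.

\begin{prp}\label{det}
If $f\in C(\T^d)$ and $\m(f)=0$, then $\|f\|_{-1,\infty}\lesssim\Lambda(f)+\ell_J\|f\|_\infty$.
\end{prp}

\begin{proof}
We may assume $f\not\equiv0$, so that $0<\Lambda<\infty$.

\textbf{Step 1. Averaging at one level.} For a periodic map $w_j:\R^d\to\{|w|\le2\sqrt J\}$, put $z_j(x)=(x,j,w_j(x))$ and $E_j(x,s)=\{y:|y-x|_{w_j(x)}<s\ell_j\}$. Call $w_j$ \emph{regular} if $w_j(y)\approx w_j(x)$ whenever $y\in E_j(x,20)$. For such a map we use the standard partition of unity for a slowly varying metric \cite[Section 1.4]{Hor}, built as follows.

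Choose a maximal periodic set $\mathcal N_j$ such that the ellipsoids $E_j(n,1)$, $n\in\mathcal N_j$, are disjoint. If $E_j(n,20)$ meets $E_j(x,20)$, the norms at $n$ and $x$ agree within a factor $4$. By comparing volumes, this happens for boundedly many $n\in\mathcal N_j$ when $x$ is given. By maximality, the $E_j(n,5)$ cover $\R^d$. Take a smooth cutoff equal to $1$ on $\{|y|\le5\}$ and supported in $\{|y|<6\}$. Transport it by the maps $y\mapsto n+L_{z_j(n)}y$ and divide by the sum. This gives a partition of unity $(\chi_n)$. Let $k_n$ be the image of the probability density $\phi$ under the same map, and put
$$T_ju=\sum_{n\in\mathcal N_j}\chi_n\int_{\R^d}k_nu.$$
Poincar\'e's inequality on the $E_j(n,6)$ and their bounded overlap give
\begin{equation}\label{poin}
\|u-T_ju\|_1\lesssim\ell_j\|\nabla u\|_1.
\end{equation}

\textbf{Step 2. The flux between two levels.} Suppose that $w_j$ and $w_{j+1}$ are regular and that $w_{j+1}\approx w_j$ everywhere. Let $n\in\mathcal N_j$ and $n'\in\mathcal N_{j+1}$ satisfy $\chi_n\chi_{n'}\not\equiv0$. Their norms agree within a factor $8$, so $k_{n'}$ is supported in $E_j(n,6+8\cdot7/4)=E_j(n,20)$. By convexity the same holds for
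$$\Phi_{nn'}(x)=\int_0^1\!\int_{\R^d}k_n(x-sy)\,k_{n'}(x+(1-s)y)\,y\d y\d s,$$
and $\int(k_{n'}-k_n)u=\int\<\Phi_{nn'},\nabla u\>$. Hence the smooth periodic field $v_j=\sum_{n,n'}(\int_{\R^d}f\chi_n\chi_{n'})\Phi_{nn'}$ satisfies
\begin{equation}\label{flux}
\int_{\T^d}f\,(T_{j+1}u-T_ju)=\int_{\T^d}\<v_j,\nabla u\>.
\end{equation}
Fix $x$ and put $L=L_{z_j(x)}$. Boundedly many pairs $(n,n')$ contribute to $v_j$ on $E_j(x,20)$. For each of them, $(\chi_n\chi_{n'})(x+L\,\cdot)$ has bounded $C^{d+1}$ norm and is supported in the ball of radius $20+4\cdot26<200$. So $|\int f\chi_n\chi_{n'}|\lesssim\ell_j^{-1}N(z_j(x))\det L$. Also $(\det L)L^{-1}\Phi_{nn'}(x+L\,\cdot)$ has bounded $C^1$ norm. Therefore, with $C_0=C_0(d)$,
\begin{equation}\label{vj}
|v_j(x)|_{w_j(x)}\le C_0N(z_j(x)),\qquad|v_j(y)-v_j(x)|\le C_0N(z_j(x))\frac{|y-x|_{w_j(x)}}{\ell_j}\quad\text{on }E_j(x,20).
\end{equation}

\textbf{Step 3. Choice of the ellipsoids.} Let $\delta=1/135$, $D=C_0/\delta$ and $a(z)=D(N^*(z)+\Lambda/\sqrt J)$. The values of $a$ at adjacent cells have ratio in $[2/3,3/2]$. Along any chain, $\sum_ja(z_j)^2\le4D^2\Lambda^2$. Starting from $w_1=0$ and $V_1=0$, define
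$$a_j(x)=a(z_j(x)),\qquad w_{j+1}=V_j/a_j,\qquad V_{j+1}=V_j+v_j.$$
We claim that each $w_{j+1}$ is bounded by $2\sqrt J$, satisfies $w_{j+1}\approx w_j$ and is regular, so that $v_j$ is defined. This is clear for $w_2=0$.

Assume it for $w_2,\dots,w_j$. For $i<j$, \eqref{vj} gives $|v_i|\le\delta a_i$ and $|v_i|_{w_{i+1}}\le2\delta a_i$. Thus
$$|V_{i+1}|^2=|V_i|^2+2a_i\<w_{i+1},v_i\>+|v_i|^2\le|V_i|^2+a_i^2.$$
The cells $z_1(x),\dots,z_j(x)$ extend to a chain, by keeping $w$ constant after level $j$. It follows that
\begin{equation}\label{Vj}
|V_j|\le2D\Lambda.
\end{equation}
Let $j<J$. Then \eqref{Vj} gives $|w_{j+1}|\le2\sqrt J$. Next, $w_{j+1}=(a_{j-1}/a_j)w_j+v_{j-1}/a_j$, so $w_{j+1}\approx w_j$ by \eqref{eq}. Finally, let $y\in E_{j+1}(x,20)$. For $i\le j$,
$$|y-x|_{w_i(x)}<20\cdot2^{j+1-i}\ell_{j+1}=10\cdot2^{i-j}\ell_i.$$
So $z_j(y)$ is adjacent to $z_j(x)$. Using \eqref{vj} and $a_i\le(3/2)^{j-i}a_j$, we find
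$$|V_j(y)-V_j(x)|\le10\delta\sum_{i<j}(3/4)^{j-i}a_j(x)\le45\delta a_j(y)=a_j(y)/3.$$
Hence $|w_{j+1}(y)-cw_{j+1}(x)|\le1/3$ with $c=a_j(x)/a_j(y)$. By \eqref{eq}, $w_{j+1}$ is regular. This proves the claim, and \eqref{Vj} holds up to $j=J$.

\textbf{Step 4. Conclusion.} Let $\m(u)=0$. By \eqref{flux},
$$\int_{\T^d}fu=\int_{\T^d}fT_1u+\int_{\T^d}\<V_J,\nabla u\>+\int_{\T^d}f(u-T_Ju).$$
The first term is $\lesssim\Lambda\|u\|_1\lesssim\Lambda\|\nabla u\|_1$. The other two are bounded by \eqref{Vj} and \eqref{poin}.
\end{proof}

\begin{prp}\label{crit}
Let $d=2+\gamma$ and $K=\sum_{1\le i\le\sqrt{\log t}}i^{2-d}$. Then $\E[\W_\infty(\mu_t,\m)]\lesssim\sqrt{K\log t/t}$ for large $t$.
\end{prp}

\begin{proof}
Let $r=\sqrt{K\log t/t}$ and $f=f_r$. Choose $J$ with $\ell_J\le r<4\ell_J$, so that $J\asymp\log t$. The variable $f(x)$ has $\sigma^2,b\lesssim r^{-2}$, so $\E\|f\|_\infty\lesssim1$ by \eqref{sup}. By \eqref{smooth} and Proposition \ref{det}, it remains to bound $\Lambda(f)$ by a random variable of mean $\lesssim r$.

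\textbf{Step 1. A lattice sum.} For every cell $z$ of level $j$ and every $\eta\in\R^d$,
\begin{equation}\label{lat}
\sum_{\xi\in\Z^d}(1+|L_z(\xi-\eta)|)^{-3}\tau(\xi)\lesssim K\ell_j^{-2}.
\end{equation}
Indeed, let $s\ge1$ and $l=s/\ell_j$. The set $\{|L_z(\xi-\eta)|\le s\}$ is covered by $O(\sqrt J)$ balls of radius $2l$ whose centres lie on a line with spacing $l$. Since $\tau(\xi)\lesssim(1+|\xi|)^{2-d}$, the sum of $\tau$ over the ball that is $i$-th nearest to the origin is $\lesssim l^2i^{2-d}$. The sum over the whole set is thus $\lesssim Ks^2\ell_j^{-2}$. Summing over dyadic $s$ gives \eqref{lat}.

\textbf{Step 2. Counting chains.} For $k\ge0$, let $\mathcal Z_k$ be the set of sequences $(z'_j)_{j\le J}$ such that $\dist(z'_j,z_j)\le k$ for all $j$, for some chain $(z_j)$ with $x\in[0,1]^d$. By periodicity and Minkowski's inequality,
\begin{equation}\label{Lk}
\Lambda(f)\le\sum_{k\ge0}(2/3)^k\sup_{\mathcal Z_k}\Big(\sum_jN(z'_j)^2\Big)^{1/2}.
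\end{equation}
Attach to a cell the affine map $h_z(y)=x+L_zy$. There is a compact neighbourhood $\mathcal K$ of the identity in the affine group, depending only on $d$, which contains $h_z^{-1}h_{z'}$ for all adjacent $z,z'$. Choose a finite set $\mathcal H$ with $\mathcal K\mathcal K\subset\mathcal H\mathcal K$.

Each sequence in $\mathcal Z_k$ is visited, at times depending only on $k$ and $d$, by a walk $(\omega_i)$ of $O((k+1)J)$ successively adjacent cells with $\omega_0=(0,1,0)$. Inductively we find $g_1,g_2,\ldots\in\mathcal H$ with $h_{\omega_i}\in h_{\omega_0}g_1\cdots g_i\mathcal K$. Call the list of the $g_i$ and of the levels of the $\omega_i$ the code of the sequence. Keep one sequence for each code. This gives a deterministic set $\bar{\mathcal Z}_k\subset\mathcal Z_k$ with at most $e^{C(k+1)J}$ elements. Every $(z'_j)\in\mathcal Z_k$ has a representative $(\bar z_j)\in\bar{\mathcal Z}_k$ with the same levels and with $h_{\bar z_j}^{-1}h_{z'_j}\in\mathcal K^{-1}\mathcal K$.

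In the coordinates of $\bar z_j$, the test functions defining $N(z'_j)$ have bounded $C^{d+1}$ norm and are supported in a fixed ball $\{|y|\le R\}$. Fix a smooth $\vartheta$ equal to $1$ on this ball and supported in $\{|y|<2R\}$. Expanding the test functions in Fourier series on $[-2R,2R]^d$, we get
\begin{equation}\label{NG}
N(z'_j)\lesssim\sum_{n\in\Z^d}(1+|n|)^{-d-1}|G_n(\bar z_j)|,\qquad G_n(z)=\ell(z)\int_{\R^d}f(h_z(y))\,\vartheta(y)\,\e_{n/(4R)}(y)\d y,
\end{equation}
where $\ell(z)=\ell_i$ if $z$ has level $i$.

\textbf{Step 3. Almost orthogonality.} Fix $n$ and $(\bar z_j)\in\bar{\mathcal Z}_k$, and put $l_j=\ell(\bar z_j)$. Then $G_n(\bar z_j)=\mu_t(\varphi_j)$, where $\m(\varphi_j)=0$ and $|\hat\varphi_j(\xi)|\lesssim l_j(1+|L_{\bar z_j}(\xi-\eta_j)|)^{-3}$ for some $\eta_j\in\R^d$. By \eqref{lat}, uniformly in $n$,
$$b(\varphi_j)\lesssim K/l_j,\qquad\sum_\xi|\hat\varphi_i(\xi)\hat\varphi_j(\xi)|\tau(\xi)\lesssim K\min\{l_i/l_j,\,l_j/l_i\}.$$
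Each level occurs at most $2k+1$ times among the $\bar z_j$. So for a unit vector $(c_j)\in\mathbb C^J$, the function $\sum_jc_j\varphi_j$ has $b\lesssim(k+1)K/r$ and, by Schur's test, $\sigma^2\lesssim(k+1)K$. The unit sphere of $\mathbb C^J$ has a $1/2$-net of at most $25^J$ points. Proposition \ref{bern} with $q=(k+1)J$ therefore gives
$$\E\max_{\bar{\mathcal Z}_k}\Big(\sum_j|G_n(\bar z_j)|^2\Big)^{1/2}\lesssim(k+1)^2\Big(\sqrt{\frac{KJ}t}+\frac{KJ}{tr}\Big)\lesssim(k+1)^2r.$$
Summing over $n$ and $k$ in \eqref{NG} and \eqref{Lk} finishes the proof.
\end{proof}

We have $K\asymp1$ for $d\ge4$ and $K\asymp\log\log t$ for $d=3$. Since $\W_p\le\W_\infty$, this proves Theorem \ref{TU} in the critical case for $d\ge4$, and for $d=3$ when $p\ge\lfloor(\log t)^{1/4}\rfloor$.

\subsection{Proof of Theorem \ref{TU}: the critical case $d=3$ with small $p$}\label{S33}

By monotonicity, it remains to treat integers $p$ with $2\le p\le(\log t)^{1/4}$. The following setting will also serve for the lower bound.

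Let $1\le\omega\le\sqrt p$, and let $\mathcal D$ be a maximal $1/\omega$-separated subset of the unit sphere, so that $\#\mathcal D\lesssim p$. For $\nu\in\mathcal D$ put $A_\nu=(I+\omega^2\nu\nu^{\sf T})^{-1}$. Let $M$ satisfy $\log M\asymp p^{-1}\log t$. Let either $\varrho_k=M^{2k}$ for all $k\ge0$, or $\varrho_k=M^{2k+1}$ for all $k\ge0$. Define the shells
$$\Omega_k=\{\xi\in\Z^3:M\varrho_{k-1}\le|\xi|<\varrho_k\},\qquad1\le k\le p.$$
If $\theta$ is the angle between $\xi$ and $\nu$, then $\<\xi,A_\nu\xi\>\asymp|\xi|^2(\sin^2\theta+\omega^{-2})$. For large $t$ we have $M\ge4\omega$, so this quantity varies by a bounded factor on unit cubes centred in $\Omega_k$. Comparison with an integral gives
\begin{equation}\label{shell}
\sum_{\xi\in\Omega_k}\frac1{|\xi|\<\xi,A_\nu\xi\>}\asymp\log(1+\omega)\log M.
\end{equation}
The gaps between the shells allow us to neglect derivatives that fall on coarser scales.

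\begin{lem}\label{sep}
For $1\le k\le p$ and $\nu\in\mathcal D$, let $Y_k^\nu$ and $Z_k^\nu$ be smooth random fields on $\T^3$, the former with values in $\R^3$. Suppose that for all $x$ and $q\ge1$,
$$\big\||Y_k^\nu(x)|+\varrho_k^{-1}|\nabla Y_k^\nu(x)|+M\varrho_{k-1}|Z_k^\nu(x)|\big\|_{L^q(\P)}\le q(\log t)^C.$$
Let $\chi_\nu:\R^3\to\R$ satisfy $|\chi_\nu(0)|+{\rm Lip}(\chi_\nu)\le(\log t)^C$, and let $U_0$ be a fixed smooth vector field. Put
$$U_k=U_{k-1}+\sum_\nu\chi_\nu(U_{k-1})Y_k^\nu,\qquad\mathcal E=\sum_{k,\nu}|\nabla(\chi_\nu\circ U_{k-1})|\,|Z_k^\nu|.$$
Then $\|\mathcal E\|_{L^p(\P\otimes\m)}\le M^{-1/2}$ for large $t$.
\end{lem}

\begin{proof}
Let $\Gamma=(\log t)^{C'}\big(1+\sum_{k,\nu}[|Y_k^\nu|+\varrho_k^{-1}|\nabla Y_k^\nu|+M\varrho_{k-1}|Z_k^\nu|]\big)$ with $C'$ large. By induction, $1+|U_k|\le\Gamma^{k+1}$ and $|\nabla U_k|\le(k+1)\Gamma^{k+1}\varrho_k$ almost everywhere. Hence $\mathcal E\le p\Gamma^{p+1}/M$. The hypothesis with $q=p(p+1)$ bounds the norm of $\mathcal E$ by $(\log t)^{C''p}/M$. This suffices, because $p\le(\log t)^{1/4}$ and $\log M\gtrsim(\log t)^{3/4}$.
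\end{proof}

Now take $r=\sqrt{\log t/t}$, $M=r^{-1/(2p+1)}$ and $\omega=\sqrt p$. Consider first the part of $f_r$ with frequencies $|\xi|<M$ or $|\xi|\ge1/r$. Applying $\nabla(-\Delta)^{-1}$ to it gives a field with $\sigma^2\lesssim\log M$ and $b\lesssim1/r$ at each point. So its norm $\|\cdot\|_{-1,p}$ has mean $\lesssim r$. The remaining frequencies form the two families of shells. Fix one family, and let $f^k$ be the part of $f_r$ with frequencies in $\Omega_k$. By \eqref{smooth}, it suffices to prove
\begin{equation}\label{goal}
\E\Big\|\sum_{k=1}^pf^k\Big\|_{-1,p}\lesssim\lambda\sqrt p,\qquad\lambda:=\sqrt{t^{-1}\log p\,\log M}.
\end{equation}

\textbf{Step 1. The field.} Put
$$Y_k^0=\lambda^{-1}\nabla(-\Delta)^{-1}f^k,\qquad Y_k^\nu=\lambda^{-1}A_\nu\nabla(-\dv A_\nu\nabla)^{-1}f^k,\qquad Z_k^\nu=\curl(-\Delta)^{-1}Y_k^\nu.$$
Then $\curl Z_k^\nu=Y_k^\nu-Y_k^0$. The Fourier multiplier taking $\mu_t$ to $A_\nu^{-1/2}Y_k^\nu$ is supported in $\Omega_k$, and its modulus is at most
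\begin{equation}\label{mult}
\lambda^{-1}\<\xi,A_\nu\xi\>^{-1/2}\lesssim\sqrt p/(\lambda|\xi|).
\end{equation}
As $\lambda\gtrsim r/\sqrt p$, Proposition \ref{bern} gives the moment hypothesis of Lemma \ref{sep}.

For $w\in\Z^3$ choose $\nu(w)\in\mathcal D$ with $|w-|w|\nu(w)|\le|w|/\omega$. Take a smooth $\chi\ge0$ supported in the unit ball with $\sum_w\chi(\cdot-w)=1$, and put $\chi_\nu=\sum_{w:\nu(w)=\nu}\chi(\cdot-w)$. Define $U_k$ as in Lemma \ref{sep}, with $U_0=0$. The field
$$V=\sum_{k=1}^p\Big(Y_k^0+\curl\sum_\nu\chi_\nu(U_{k-1})Z_k^\nu\Big)$$
satisfies $-\dv(\lambda V)=\sum_kf^k$ and $|V-U_p|\le\mathcal E$. So \eqref{goal} follows once we show $\|U_p(x)\|_{L^p(\P)}\lesssim\sqrt p$ for each $x$. From now on all fields are evaluated at this $x$.

\textbf{Step 2. A pathwise bound.} Let $y_k(w)=|A_{\nu(w)}^{-1/2}Y_k^{\nu(w)}|$. For $\mathbf w\in(\Z^3)^p$ and $w_0=0$, put
$$Q(\mathbf w)=\Big(\sum_ky_k(w_k)^2\Big)^{1/2},\qquad{\rm len}(\mathbf w)=\sum_k|w_k-w_{k-1}|.$$
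Let $w_k^*$ maximize $y_k(w)$ subject to $|w-U_{k-1}|\le1$. Write $y_k=y_k(w_k^*)$ and $Q=Q(\mathbf w^*)$. For every such $w$, the vector $Y=Y_k^{\nu(w)}$ satisfies $|Y|\le y_k$ and $|\<\nu(w),Y\>|\le y_k/\sqrt p$. Therefore $|\<U_{k-1},Y\>|\le3y_k+2|U_{k-1}|y_k/\sqrt p$. The increment $U_k-U_{k-1}$ is a convex combination of these vectors, so
$$|U_k|^2\le(1+1/p)|U_{k-1}|^2+C(1+y_k^2),\qquad|U_k-U_{k-1}|\le y_k.$$
Consequently
\begin{equation}\label{path}
|U_p|\lesssim\sqrt p+Q,\qquad{\rm len}(\mathbf w^*)\le2p+\sqrt p\,Q.
\end{equation}

\textbf{Step 3. A union bound.} Fix $\mathbf w$ and a unit vector $(c_k)\in(\R^3)^p$. The shells are disjoint, so by \eqref{shell} and \eqref{mult} the variable $\sum_k\<c_k,A_{\nu(w_k)}^{-1/2}Y_k^{\nu(w_k)}\>$ has $\sigma^2\lesssim t$ and $b\lesssim\sqrt p/(\lambda r)\lesssim\beta t$, where $\beta=p/\log t$. Use a $1/2$-net of at most $125^p$ unit vectors, and note that $\sum_{\mathbf w}e^{-{\rm len}(\mathbf w)}\le C^p$. For $s\ge1$, Proposition \ref{bern} shows that with probability at least $1-e^{-s}$,
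$$Q(\mathbf w)\lesssim\sqrt{s+p+{\rm len}(\mathbf w)}+\beta\,(s+p+{\rm len}(\mathbf w))\quad\text{for all }\mathbf w.$$
Insert $\mathbf w^*$ and \eqref{path}. Since $\beta\sqrt p\le(\log t)^{-5/8}$, the terms containing $Q$ can be absorbed for large $t$. We get $Q\lesssim\sqrt{s+p}+\beta s$ on this event. Hence $\|Q\|_{L^p(\P)}\lesssim\sqrt p$. By \eqref{path} this proves \eqref{goal}, and with it Theorem \ref{TU}.\qed

\section{Lower bounds}

In this section $B\in\mathbf B_\alpha$ and $\gamma=\alpha/H$, so that $\tau(\xi)\gtrsim(1+|\xi|)^{-\gamma}$. For $R\ge2$ we have $\Theta(R)\gtrsim1$, and $\Theta(R)\gtrsim\log R$ if $d=2+\gamma$. So Theorem \ref{TB} with $p=1$, which is proved independently in Section 5, gives Theorem \ref{TL} for $d<2+\gamma$, for $d=2+\gamma\ge4$, and for $d=2+\gamma=3$ with $p<2$. Two cases remain.

\subsection{Proof of Theorem \ref{TL}: the case $d>2+\alpha/H$}

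We look for time intervals during which the process hardly moves. We use the small ball estimate \cite{MR}
\begin{equation}\label{sb}
\P\Big(\sup_{0\le y\le1}|X_y^H|\le a\Big)\ge\exp(-Ca^{-1/H}),\qquad0<a\le1.
\end{equation}
By monotonicity we may assume $1\le p\le\vv\log t$, where $\vv\in(0,1]$ is chosen below. Let $v$ be the volume of a ball of radius $4$, and put
$$r=(p/t)^{1/(d-\gamma)},\qquad y=r^{1/H},\qquad T=2vtr^d=2vpr^\gamma.$$
Then $TB(1/y)\le C_1p$. With $L=C_1p+1$,
$$\P(S_T\le Ly)\ge\E e^{-S_T/y}-e^{-L}\ge e^{-C_1p}/2.$$
For $0\le k<n:=\lfloor(t-1)/T\rfloor$, let $\mathsf A_k$ be the event that $|X_{kT+1+s}-X_{kT+1}|\le3r$ for all $s\in[0,T]$.

Apply \eqref{dec} at $u=kT$. Fix $c_0>0$ with $\P(S_1\ge c_0)>0$, and put
$$G=\{S'_1\ge c_0,\ S'_{1+T}-S'_1\le Ly\},\qquad\osc Y=\sup_{0\le h\le Ly}|Y(S'_1+h)-Y(S'_1)|.$$
The fBM is self-similar and has stationary increments, so \eqref{sb} gives $\P(G,\osc(X^-+X^+)\le r)\ge e^{-C_2p}$. Let $\pi_k=\P(G,\osc X^->r\,|\,\F_{kT})$. By \eqref{past}, $\E\pi_k\lesssim Ly/r\lesssim t^{-c}$. Since $(S',X^+)$ is independent of $\F_{kT}$,
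$$\P(\mathsf A_k|\F_{kT})\ge\P(G,\osc X^+\le2r)-\pi_k\ge e^{-C_2p}-\E\pi_k-\pi_k.$$
The variables $1_{\mathsf A_k}-\P(\mathsf A_k|\F_{kT})$ are orthogonal when their indices differ by at least $1+1/T$. Their average thus has second moment $\lesssim(1+T)/t\lesssim t^{-1}\log t$. Hence $\theta=n^{-1}\sum_k1_{\mathsf A_k}$ satisfies $\E(e^{-C_2p}-\theta)_+\lesssim t^{-c}$, with constants independent of $\vv$. Taking $\vv\le c/(2C_2)$, we get $\P(\theta\ge e^{-C_2p}/2)\ge1/2$ for large $t$.

By the definition of $\mathsf A_k$, some union of $\theta n$ balls of radius $3r$ has $\mu_t$-measure at least $\theta nT/t$. Its $r$-neighbourhood has volume at most $\theta nvr^d=\theta nT/(2t)$. Every coupling therefore moves a mass of at least $\theta nT/(2t)\ge\theta/4$ over a distance of at least $r$. So $\W_p(\mu_t,\m)\ge r(\theta/4)^{1/p}$, and this is $\gtrsim r$ with probability at least $1/2$.\qed

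\subsection{Proof of Theorem \ref{TL}: the critical case $d=3$}\label{S42}

By monotonicity, it suffices to treat integers $p$ with $2\le p\le(\log t)^{1/4}$.

\textbf{Step 1. Reduction to a Gaussian field.} Let $R=\lfloor t^\vv\rfloor$ with a small fixed $\vv>0$. Let $\Phi\ge0$ be the Fej\'er kernel, given by $\hat\Phi(\xi)=\prod_i(1-|\xi_i|/R)_+$. Put $w=\W_p(\mu_t,\m)$ and $\zeta=\|\mu_t*\Phi-1\|_{-1,p}$.

Let $(\mu^s)_{s\in[0,1]}$ be the interpolation of an optimal coupling along geodesics. Since $\W_1(\mu^s,\m)\le w$ and $\|\nabla\Phi\|_\infty\lesssim R^4$, we have $\mu^s*\Phi\le1+CR^4w$. By the inequalities of H\"older and Jensen,
$$|(\mu_t-\m)(u*\Phi)|\le w\int_0^1\mu^s(|\nabla u|^{p'}*\Phi)^{1/p'}\d s\le w(1+CR^4w)\|\nabla u\|_{p'}.$$
So $\zeta\le w+CR^4w^2$, which implies $w\ge\zeta-CR^4\zeta^2$.

Now $\zeta$ is a seminorm of the Fourier coefficients of $\mu_t$ with $0<|\xi|\le2R$, and it is at most the sum of their moduli. In particular $\E\zeta^2\lesssim R^6/t$. By Lemma \ref{clt}, if $\vv$ is small enough, then
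$$\sqrt t\,\E w\ge\E\|\mathcal G*\Phi\|_{-1,p}-1$$
for large $t$. Here $\mathcal G$ has independent centred Gaussian coefficients, of variance $\gtrsim1/|\xi|$, in the real Fourier basis.

Use the setting of Section \ref{S33} with $M=(R/2)^{1/(2p)}$, $\varrho_k=M^{2k}$ and $\omega=p^{1/4}$. Let $g=g_1+\dots+g_p$, where the $g_k$ are independent, real, stationary, centred Gaussian fields with $\E|\hat g_k(\xi)|^2=|\xi|^{-1}1_{\Omega_k}(\xi)$. Since $\hat\Phi\ge1/8$ on the shells, the contraction principle gives $\E\|\mathcal G*\Phi\|_{-1,p}\gtrsim\E\|g\|_{-1,p}$.

By the Sobolev embeddings $W^{1,1}\subset L^{3/2}\subset H^{-1/2}$ on $\T^3$, ${\rm Var}(\int gu)\lesssim1$ for every deterministic $u$ with $\|\nabla u\|_{p'}\le1$. Gaussian concentration thus gives $(\E\|g\|_{-1,p}^p)^{1/p}\le\E\|g\|_{-1,p}+C\sqrt p$. Put $\Sigma=\log p\,\log M$. Since $p\le(\log t)^{1/4}$ and $p\Sigma\asymp\log p\,\log t$, it remains to prove
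\begin{equation}\label{gauss}
(\E\|g\|_{-1,p}^p)^{1/p}\gtrsim\sqrt{p\Sigma}.
\end{equation}

\textbf{Step 2. A test function.} Take a partition of unity $(\tilde\chi_\nu)_{\nu\in\mathcal D}$ of the sphere, with $\tilde\chi_\nu\ge0$ supported within distance $2/\omega$ of $\nu$ and ${\rm Lip}(\tilde\chi_\nu)\lesssim\omega$. Put $\chi_\nu(y)=|y|\tilde\chi_\nu(y/|y|)$ and
$$Z_k^\nu=(p\Sigma)^{-1/2}(-\dv A_\nu\nabla)^{-1}g_k,\qquad Y_k^\nu=\nabla Z_k^\nu,\qquad F_k=\nabla(-\Delta)^{-1}g_k.$$
By \eqref{shell}, at every point,
\begin{equation}\label{cov}
\E|A_\nu^{1/2}Y_k^\nu|^2\asymp1/p,\qquad\E\<F_k,Y_k^\nu\>\asymp\sqrt{\Sigma/p}.
\end{equation}
These fields are Gaussian with frequencies in $\Omega_k$, so Lemma \ref{sep} applies. Take $u_0(x)=\sin2\pi x_1$, $U_0=\nabla u_0$ and
$$u=u_0+\sum_{k,\nu}\chi_\nu(U_{k-1})Z_k^\nu.$$
Then $u$ is Lipschitz and $|\nabla u-U_p|\le\mathcal E$. For each $x$, $(U_k(x))_k$ is a martingale for the filtration generated by the $g_k$.

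\textbf{Step 3. The size of $\nabla u$.} Condition on $g_1,\dots,g_{k-1}$. If $U_{k-1}(x)=0$, then $U_k(x)=0$. Otherwise write $U_k(x)=|U_{k-1}(x)|(n+h)$, where $n=U_{k-1}(x)/|U_{k-1}(x)|$. The vector $h$ is centred Gaussian, and it is a convex combination of the $Y_k^\nu(x)$ with $|\nu-n|\le2/\omega$. Let $h_\perp$ be its component orthogonal to $n$. By \eqref{cov},
$$\E|h_\perp|^2\lesssim1/p,\qquad\E|h|^2\lesssim\omega^2/p=p^{-1/2},\qquad\E|h|^4\lesssim1/p.$$
Moreover,
$$|n+h|^{p'}\le1+p'\<n,h\>+C\big(|h_\perp|^2+|h|^2/p+|h|^4\big).$$
This is obvious for $|h|\ge1/2$. For $|h|<1/2$ it follows from $|n+h|^{p'}\le(1+\<n,h\>)^{p'}+C|h_\perp|^2$, Taylor's formula and $p'-1\le2/p$. Hence $\E|U_k|^{p'}\le(1+C/p)\E|U_{k-1}|^{p'}$, and so $\|\nabla u\|_{L^{p'}(\P\otimes\m)}\lesssim1$.

\textbf{Step 4. The pairing with $g$.} Let $F=\sum_kF_k$. By the martingale property, independence and \eqref{cov},
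$$\E\<F,U_p\>=\sum_k\E\<F_k,U_k-U_{k-1}\>\gtrsim\sqrt{\Sigma/p}\,\sum_k\E|U_{k-1}|\ge\sqrt{p\Sigma}\,|U_0|.$$
Since $\E|F|^2\lesssim\log t$, the error $\E\int|F|\mathcal E$ is $O(M^{-1/2}\sqrt{\log t})$, which tends to $0$. Thus $\E\int gu=\E\int\<F,\nabla u\>\gtrsim\sqrt{p\Sigma}$. On the other hand, $\int gu\le\|g\|_{-1,p}\|\nabla u\|_{p'}$. H\"older's inequality and Step 3 give \eqref{gauss}. This completes the proof of Theorem \ref{TL}.\qed

\section{General Bernstein functions: proof of Theorem \ref{TB}}

Let $(P_\vv)$ be the heat semigroup generated by $\Delta/2$, and let $u=(-\Delta)^{-1}(P_\vv\mu_t-1)$. We use the following bounds from \cite[Lemma 2.1]{HMT}, valid for all $\vv,\kappa>0$ and $1<p<\infty$:
\begin{equation}\label{hmt}
\kappa^{-1}\|\nabla u\|_2^2-C\kappa^{-3}\|\nabla u\|_4^4\le\W_1(\mu_t,\m)\le\W_p(\mu_t,\m)\lesssim_p\sqrt\vv+\|\nabla u\|_p.
\end{equation}
Take $t$ so large that $R=R_t\ge2$, and let $\vv=R^{-2}$. Since $\tau$ is monotone and doubling,
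$$\sum_{0<|\xi|\le R}|\xi|^{-2}\tau(\xi)\asymp\Theta(R)\gtrsim R^{d-2}\tau(R).$$
Each component of $\nabla u(x)$ equals $\mu_t(g)$ with $|\hat g(\xi)|\lesssim(1+|\xi|)^{-1}e^{-|\xi|^2/R^2}$. Hence $\sigma^2\lesssim\Theta(R)$ and $b\lesssim R\Theta(R)$. As $\Theta(R)/t=R^{-2}$, Proposition \ref{bern} gives $\E\|\nabla u\|_q^q\lesssim_qR^{-q}$ for each finite $q$. The upper bound follows from \eqref{hmt}.

For $t\ge2$ and $\xi\ne0$, Lemma \ref{pot} gives
$$\E|\mu_t(\e_\xi)|^2=\frac2{t^2}\int_0^t(t-s)\,\E e^{-2\pi^2|\xi|^2S_s^{2H}}\d s\gtrsim\frac{\tau(\xi)}t.$$
So $\E\|\nabla u\|_2^2\gtrsim\Theta(R)/t=R^{-2}$. Taking $\kappa=C'/R$ in \eqref{hmt}, with $C'$ large, we obtain $\E[\W_1(\mu_t,\m)]\gtrsim1/R$.\qed

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{thm}{0}\setcounter{equation}{0}

We prove the normal approximation used in Section \ref{S42}. For $B\in\mathbf B$ and $\xi\ne0$, put $s_\xi^2=2\int_0^\infty\E e^{-2\pi^2|\xi|^2S_s^{2H}}\d s$. By Lemma \ref{pot}, $s_\xi^2\asymp\tau(\xi)$.

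\begin{lem}\label{clt}
Let $\mathbf e:\T^d\to\R^n$ list the functions $\sqrt2\cos2\pi\<\xi,\cdot\>$ and $\sqrt2\sin2\pi\<\xi,\cdot\>$ for finitely many nonzero $\xi\in\Z^d$, no two of them opposite. Let $\mathcal G$ have independent centred Gaussian coordinates with the corresponding variances $s_\xi^2$. Then, for $t\ge1$ and every $1$-Lipschitz $F:\R^n\to\R$,
$$\big|\E F(\sqrt t\,\mu_t(\mathbf e))-\E F(\mathcal G)\big|\le Cn^3t^{-c},$$
where $c$ and $C$ do not depend on the frequencies or on $n$.
\end{lem}

\begin{proof}
We first show that for $u\ge0$, $T\ge1$ and $\eta\ne0$, in the notation of \eqref{two},
\begin{equation}\label{diag}
\E\big|I_{-\eta,\eta}-Ts_\eta^2/2\big|\lesssim T^{(1+H)/2}.
\end{equation}
By Lemma \ref{pot}, $\E I_{-\eta,\eta}=\int_0^T(T-s)\E e^{-2\pi^2|\eta|^2S_s^{2H}}\d s=Ts_\eta^2/2+O(1)$. For $s<s'$ put $y=S'_s$ and $h=S'_{s'}-S'_s$. Then
$$\Psi:=\E[\e_\eta(X_{u+s'}-X_{u+s})\,|\,\F_u,S']=\e_\eta\big(X^-(y+h)-X^-(y)\big)\,\Psi_0,$$
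where $\Psi_0$ depends only on $S'$ and $0\le\Psi_0\le e^{-c|\eta|^2h^{2H}}$. By \eqref{past} and $1\le|\eta|\le|\eta|^{1/H}$,
$$\E|\Psi-\Psi_0|\lesssim\E\big[\min\{1,|\eta|hy^{H-1}\}e^{-c|\eta|^2h^{2H}}\big]\lesssim\E\min\{1,S_s^{H-1}\}\ \E e^{-c'S_{s'-s}^{2H}}.$$
As $\E[\Psi_0|\F_u]$ is deterministic, the same bound holds for $\E|\E[\Psi|\F_u]-\E\Psi|$. We integrate over $s,s'$ and use Lemma \ref{pot} and \eqref{sub} to get
$$\E|I_{-\eta,\eta}-\E I_{-\eta,\eta}|\lesssim\int_0^T\big(\P(S_s\le\sqrt T)+T^{(H-1)/2}\big)\d s\lesssim T^{(1+H)/2}.$$
This proves \eqref{diag}.

We now apply Lindeberg's method. Let $m=\lfloor t^{1/4}\rfloor$, $T=t/m$ and $\zeta_k=t^{-1/2}\int_{(k-1)T}^{kT}\mathbf e(X_s)\d s$. Given $\F_{(k-1)T}$, the coordinates of $\zeta_k$ have mean $O(t^{-1/2})$, by \eqref{one}. By \eqref{two} and \eqref{diag}, their conditional second moments differ from those of $\mathcal G/\sqrt m$ by $O(T^{(1+H)/2}/t)$ in $L^1(\P)$. Their third absolute moments are $O(m^{-3/2})$, by Proposition \ref{bern}.

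For $\delta\in(0,1]$, let $F^\delta$ be the convolution of $F$ with the law $N(0,\delta^2I)$. Then $|F-F^\delta|\le\delta\sqrt n$, and the partial derivatives of $F^\delta$ of orders one to three are $O(\delta^{-2})$. Put $F_k(x)=\E F^\delta(x+\sqrt{1-k/m}\,\mathcal G)$ and $\Xi_k=\zeta_1+\dots+\zeta_k$, and take $\mathcal G$ independent of the process. Then
$$\E F^\delta(\Xi_m)-\E F^\delta(\mathcal G)=\sum_{k=1}^m\E\big[F_k(\Xi_{k-1}+\zeta_k)-F_k(\Xi_{k-1}+\mathcal G/\sqrt m)\big].$$
A Taylor expansion at $\Xi_{k-1}$ bounds the modulus of the sum by
$$Cn^3\delta^{-2}\big(mt^{-1/2}+T^{(H-1)/2}+m^{-1/2}\big)\lesssim n^3\delta^{-2}t^{-3c}$$
for some $c>0$. The choice $\delta=t^{-c}$ finishes the proof.
\end{proof}

\end{document}
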